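# Conjecture-Free Query Optimization and Short Sessions for Sequential Model-Based Diagnosis in Boolean-Closed Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sequential diagnosis* tells competing explanations of a fault apart by putting questions to an oracle. The main theorem of Rodler, Schmid and Schekotihin states that, if a conjecture on q-partitions holds, polynomially many reasoner calls yield an optimal next query.

We consider logics closed under the Boolean connectives. Sentence costs are either uniform, or form Boolean-closed levels at which the reasoner can compute strongest consequences. In this setting we remove the conjecture and extend the guarantee from the next query to the entire session. Given $d$ leading diagnoses that include the actual one, and $k$ negative test cases, polynomially many reasoner calls suffice to isolate the actual diagnosis with $O(k\log^2 d)$ questions. The maximal sentence cost is the least possible, although the questions can be long. If every question must also eliminate a remaining diagnosis under both answers, $O(k^2\log^2 d)$ questions suffice.

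For $2\le k\le d^{1/1000}$, we prove a matching worst-case lower bound of $\Omega(k\log^2 d)$ for all deterministic strategies. Deterministic strategies confined to the search space of the earlier theorem can need $(d-1)/2$ questions already for $k=2$.

## 1. Introduction

**Model-based diagnosis** explains the misbehavior of a system by naming components that may be at fault (Reiter, 1987). In knowledge base debugging the components are axioms, and *negative test cases* list statements that must not follow from them. There are usually many minimal explanations, called *diagnoses*.

**Sequential diagnosis** selects among a set of *leading* diagnoses by consulting an oracle, such as an engineer or a domain expert (de Kleer & Williams, 1987). Three resources matter: the number of questions, the cost of answering them, and the reasoner calls needed to compute them.

**Optimal query selection** was addressed by Rodler, Schmid and Schekotihin (2017), henceforth RSS. They consider the queries whose answer is predicted by every leading diagnosis. Their Theorem 8 states that polynomially many reasoner calls produce such a query that optimizes a one-step selection measure and, subject to this, the maximal sentence cost $c_{\max}$. The theorem assumes their Conjecture 1. It concerns a single query, and the only evident bound on a session with $d$ leading diagnoses is $d-1$ questions.

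**Contributions.** We assume that the logic and its cost levels are closed under the Boolean connectives, and that strongest consequences at each level are available (Sec. 2.3). This is narrower than the setting of RSS, who allow any decidable Tarskian logic and arbitrary sentence costs. It includes Propositional Logic with a measuring cost for each variable. With $k$ denoting the number of negative test cases, we prove the following.

1. The conclusion of Theorem 8 of RSS on optimal query selection can be obtained *without the conjecture*, again with polynomially many reasoner calls. For monotone selection measures it extends to the space of all queries (Theorem 1).
2. The same reasoner calls suffice for an *entire session* of $O(k\log^2 d)$ questions. Its maximal sentence cost is the least with which the instance can always be resolved, and the remaining computation is polynomial in the size of the input and the reasoner's output (Theorem 2). If every question must be a query for the updated instance, the bound is $O(k^2\log^2 d)$ (Proposition 2).
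3. The gain over the search space of RSS can be exponential. Every deterministic strategy confined to it needs $(d-1)/2$ questions on certain instances with $k=2$ (Proposition 3).
4. For $2\le k\le d^{1/1000}$, the order $k\log^2 d$ is optimal in the worst case among all deterministic strategies, whatever they ask and however much they compute (Theorem 3).

Item 1 is elementary. Items 2 and 4 are the main results.

**Organization.** Sec. 2 fixes definitions and assumptions. Sec. 3 presents the algorithm and Sec. 4 evaluates it through lower bounds. Sec. 5 discusses related work and Sec. 6 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

We follow the framework of RSS. Logarithms are binary, and $[d]=\{1,\dots,d\}$.

### 2.1 Knowledge Base Debugging

A *diagnosis problem instance* (DPI) consists of finite sets of sentences $\mathcal K$ (possibly faulty axioms), $\mathcal B$ (background knowledge), $P$ (positive test cases) and $N=\{n_1,\dots,n_k\}$ (negative test cases). A test case with several sentences is identified with their conjunction. A set $\mathcal D\subseteq\mathcal K$ is a *diagnosis* if $(\mathcal K\setminus\mathcal D)\cup\mathcal B\cup P$ entails no $n_l$.

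If no negative test case is given, we put $N=\{\bot\}$. Thus $k\ge1$ and consistency is always enforced. Coherency over a fixed finite signature can be required by adding one negative test case per predicate.

Fix *leading diagnoses* $\mathbf D=\{\mathcal D_1,\dots,\mathcal D_d\}$, where $d\ge2$ and each $\mathcal D_i$ is $\subseteq$-minimal. We refer to them by their indices and write
$$\mathcal K_i^*=(\mathcal K\setminus\mathcal D_i)\cup\mathcal B\cup P .$$
For $i\ne j$, the set $\mathcal D_i\cap\mathcal D_j$ is a proper subset of $\mathcal D_i$ and hence not a diagnosis. Therefore
$$\mathcal K_i^*\cup\mathcal K_j^*\models n_l\quad\text{for some }l. \tag{1}$$

### 2.2 Sequential Diagnosis

A *question* is a finite set $Q$ of sentences. It divides the leading diagnoses into three disjoint sets:
$$\mathbf D^+(Q)=\{i:\mathcal K_i^*\models Q\},\qquad \mathbf D^-(Q)=\{i:\mathcal K_i^*\cup Q\models n_l\text{ for some }l\},$$
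and the remainder $\mathbf D^0(Q)$. If the first two sets are nonempty, $Q$ is a *query* and the triple is its *q-partition*.

Let $\mathbf Q_{\mathbf D}$ be the set of all queries, and $\mathbf Q^{\emptyset}_{\mathbf D}$ the set of those with $\mathbf D^0(Q)=\emptyset$. The latter is the "full search space" of RSS. Their Conjecture 1 is equivalent to the statement that every q-partition with empty $\mathbf D^0$ belongs to a query $Q\subseteq\mathcal K$.

An *oracle with actual diagnosis $i$* is a knowledge base $T$ that entails $\mathcal K_i^*$ and no $n_l$. It answers $Q$ positively if $T\models Q$, and negatively otherwise. The question is then added to $P$ or to $N$, respectively. We always assume that the actual diagnosis is a leading one.

A leading diagnosis *survives* if it is a diagnosis for the updated DPI. The actual diagnosis always survives. Conversely, if $i$ survives a sequence of answers, then $\mathcal K_i^*$ together with the positively answered questions is an oracle giving exactly these answers. A session is *complete* when only one leading diagnosis survives.

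### 2.3 Assumptions

**(A1)** The language $\mathcal L$ has classical model-theoretic semantics and is closed under $\land$, $\lor$ and $\neg$. A reasoner decides entailment.

Sentence costs take $g$ values. Only their order matters, so we call them $1,\dots,g$. Let $\mathcal L_\theta$ be the set of sentences of cost at most $\theta$, and let $c_{\max}(Q)$ be the largest cost of a sentence in $Q$.

**(A2)** Each $\mathcal L_\theta$ is closed under the Boolean connectives. For finite $X$, the reasoner can return a sentence $\mathit{Ent}_\theta(X)\in\mathcal L_\theta$ that follows from $X$ and entails every consequence of $X$ in $\mathcal L_\theta$.

We take $\mathit{Ent}_g(X)=\bigwedge X$, so (A2) is vacuous for uniform costs ($g=1$). For a nonuniform example, give each propositional variable a measuring cost, and let a sentence cost as much as its most expensive variable. Then $\mathit{Ent}_\theta$ forgets the variables of cost above $\theta$ (Lin & Reiter, 1994). Its output can be exponentially long. Like RSS, we count reasoner calls rather than their running time.

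## 3. Optimized Query Selection for Entire Sessions

### 3.1 The Addressed Problems

A *query selection measure* (QSM) $m$ assigns a real number to each partition $\langle\mathbf D^+,\mathbf D^-,\mathbf D^0\rangle$ with nonempty first two parts. Smaller values are better. We call $m$ *monotone* if moving a diagnosis out of $\mathbf D^0$ never increases it. An example is split-in-half, $\bigl||\mathbf D^+|-|\mathbf D^-|\bigr|+|\mathbf D^0|$.

**Problem 1 (Optimal Query Selection; Problem 3 of RSS for $c_{\max}$).**
**Given:** A DPI, leading diagnoses, a QSM $m$ and a search space $\mathbf S\subseteq\mathbf Q_{\mathbf D}$.
**Find:** Among the queries that minimize $m$ over $\mathbf S$, one that minimizes $c_{\max}$.

**Problem 2 (Session Optimization).**
**Given:** A DPI and leading diagnoses.
**Find:** A strategy that completes the session for every oracle, uses the least possible maximal sentence cost, and asks few questions.

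### 3.2 The Suggested Algorithm

#### 3.2.1 Intuition and Overview

Phase 1 records which negative test cases are violated when one diagnosis is combined with the predictions of another. It is the only phase that calls the reasoner. Phase 2 solves Problem 1 from this table.

Phase 3 is an alternative to Phase 2 and solves Problem 2. It starts from lopsided queries, for which a negative answer eliminates many diagnoses but a positive answer may eliminate only one. Asking many of these together makes the positive answer productive too. After a negative answer, bisection locates one responsible member.

#### 3.2.2 Phase 1: The Conflict Table

For all $\theta\in[g]$, $j\in[d]$ and $l\in[k]$, compute
$$F_{\theta,j}=\mathit{Ent}_\theta(\mathcal K_j^*),\qquad G_{\theta,l}=\{(i,j): i\ne j,\ \mathcal K_i^*\cup\{F_{\theta,j}\}\models n_l\}.$$
This takes $(g-1)d$ calls of $\mathit{Ent}$ and $gkd(d-1)$ entailment checks. For nonempty $S\subsetneq[d]$, put
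$$Q_\theta(S)=\bigvee_{j\in S}F_{\theta,j},\qquad \Gamma_\theta(S)=\{i\notin S:\exists l\ \forall j\in S\ \ (i,j)\in G_{\theta,l}\}.$$

**Proposition 1.**

(a) $Q_\theta(S)$ costs at most $\theta$, $\ \mathbf D^+(Q_\theta(S))\supseteq S$, and $\mathbf D^-(Q_\theta(S))=\Gamma_\theta(S)$.

(b) If $Q\subseteq\mathcal L_\theta$ and $\mathbf D^+(Q)=S$, then $\mathbf D^-(Q)\subseteq\Gamma_\theta(S)$.

*Proof.* (a) The cost bound follows from (A2), and the inclusion from $\mathcal K_j^*\models F_{\theta,j}$. For $i\notin S$, adding the disjunction to $\mathcal K_i^*$ yields $n_l$ exactly when adding each single disjunct does.

(b) For $j\in S$ we have $F_{\theta,j}\models Q$ by (A2). So $\mathcal K_i^*\cup Q\models n_l$ implies $(i,j)\in G_{\theta,l}$ for all $j\in S$. ∎

**Example 1.** Let $\mathcal K=\{x_1,\dots,x_d\}$ with $d\ge3$, let $\mathcal B$ say that at most one $x_j$ is true, and let $N=\{\bot\}$. The minimal diagnoses are $\mathcal D_j=\mathcal K\setminus\{x_j\}$. Every query $Q\subseteq\mathcal K$ has $|\mathbf D^+(Q)|=1$. But $x_1\lor x_2$ has the q-partition $\langle\{1,2\},\{3,\dots,d\},\emptyset\rangle$. Hence Conjecture 1 of RSS fails in general, and removing it requires a different algorithm. ∎

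#### 3.2.3 Phase 2: An Optimal Single Query

To a pair $(S,\theta)$ assign the *nominal partition*, whose first two parts are $S$ and $\Gamma_\theta(S)$. For the search space $\mathbf Q^{\emptyset}_{\mathbf D}$, admit the pairs with $\Gamma_\theta(S)=[d]\setminus S$. For $\mathbf Q_{\mathbf D}$, admit those with $\Gamma_\theta(S)\neq\emptyset$. By (1), each pair $(\{j\},g)$ is admitted.

Phase 2 chooses an admitted pair that minimizes first the $m$-value of its nominal partition and then $\theta$. It returns $Q_\theta(S)$. There are fewer than $g2^d$ pairs, so this search, like that of RSS, is exponential in $d$.

**Theorem 1.** *Under (A1) and (A2), Phases 1 and 2 solve Problem 1 over $\mathbf Q^{\emptyset}_{\mathbf D}$ for every QSM, and over $\mathbf Q_{\mathbf D}$ for every monotone QSM. They make $O(gkd^2)$ reasoner calls.*

*Proof.* By Prop. 1(a), each admitted pair yields a query in the search space with cost at most $\theta$ and $m$-value at most the nominal one. Conversely, let $Q$ be any query in the search space. By Prop. 1(b), the pair $(\mathbf D^+(Q),c_{\max}(Q))$ is admitted, and its nominal value is at most $m(Q)$.

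Over $\mathbf Q^{\emptyset}_{\mathbf D}$ the partitions compared in these two statements are equal. Over $\mathbf Q_{\mathbf D}$ both comparisons follow from monotonicity. Hence the lexicographic minimum over admitted pairs equals the lexicographic minimum over queries, and the returned query attains it. ∎

#### 3.2.4 Phase 3: Conducting the Session

Let $\theta^*$ be the least level $\theta$ such that, for all $i\ne j$, at least one of $(i,j)$ and $(j,i)$ lies in $\bigcup_l G_{\theta,l}$. It exists because level $g$ qualifies by (1).

Write $G_l=G_{\theta^*,l}$ and view it as a bipartite graph, with $i$ on the left and $j$ on the right. For each left vertex $i$ that has a neighbor, define
$$H_{l,i}=Q_{\theta^*}\bigl(\{j:(i,j)\in G_l\}\bigr).$$
These sentences cost at most $\theta^*$ and satisfy
$$\mathcal K_i^*\cup\{H_{l,i}\}\models n_l,\qquad \mathcal K_j^*\models H_{l,i}\ \text{ whenever }(i,j)\in G_l. \tag{2}$$

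**Algorithm 1.** Start with $W=[d]$. While $w=|W|\ge2$, perform the following *round*.

1. Let $\delta=\lceil (w-1)/(4k)\rceil$. Find an index $l$ and a nonempty subgraph of $G_l\cap(W\times W)$ with minimum degree at least $\delta$. Call it the *core*.
2. Pick a right vertex $j_0$ of the core and $\delta$ of its neighbors $i_1,\dots,i_\delta$ in the core. Put $Q_t=\{H_{l,i_1},\dots,H_{l,i_t}\}$.
3. Ask $Q_\delta$. If the answer is positive, remove $i_1,\dots,i_\delta$ from $W$.
4. Otherwise, find by bisection an index $t$ such that $Q_{t-1}$ has been answered positively and $Q_t$ negatively, where $Q_0=\emptyset$ counts as positive. Remove the neighbors of $i_t$ in the core from $W$.

When the loop ends, return the remaining element of $W$.

#### 3.2.5 Solution Produced by Phase 3

**Theorem 2.** *Assume (A1) and (A2), and let $R=\max\{0,\lceil\log\frac{d-1}{4k}\rceil\}$.*

*(a) For every oracle, Algorithm 1 completes the session with at most*
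$$\min\{\,d-1,\ 2k(R+1)(R+2)\,\}=O(k\log^2 d)$$
*questions. Each is a query for the input instance and costs at most $\theta^*$.*

*(b) No strategy whose questions all cost less than $\theta^*$ completes the session for every oracle.*

*(c) Algorithm 1 needs only the $O(gkd^2)$ reasoner calls of Phase 1. Its running time is polynomial in the size of the input and of the output of Phase 1.*

*Proof.* (a) *The core exists.* By the choice of $\theta^*$, some $G_l$ has at least $w(w-1)/(2k)$ edges in $W\times W$. Repeatedly delete vertices of degree below $(w-1)/(4k)$. There are $2w$ vertices, so fewer than $w(w-1)/(2k)$ edges are deleted. What remains is a core.

*The questions are queries.* By (2), $j_0\in\mathbf D^+(Q_t)$ and $i_1\in\mathbf D^-(Q_t)$ for every $t\ge1$.

*Removed diagnoses do not survive.* In step 3 this follows from the first part of (2). In step 4, let $j$ be a neighbor of $i_t$. Then $\mathcal K_j^*\models H_{l,i_t}$, so $\mathcal K_j^*\cup Q_{t-1}\models Q_t$. Since $Q_{t-1}$ is now a positive and $Q_t$ a negative test case, $j$ is eliminated.

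*Counting.* A round removes at least $\delta$ diagnoses and asks at most $1+\lceil\log\delta\rceil\le\delta$ questions. This gives the bound $d-1$.

At most $4k$ rounds start with $w-1\le4k$, and each asks one question. For $1\le a\le R$, consider the rounds that start with $4k\,2^{a-1}<w-1\le4k\,2^a$. They have $2^{a-1}<\delta\le2^a$. So there are at most $4k$ of them, and each asks at most $a+1$ questions. The total is at most
$$4k\sum_{a=0}^R(a+1)=2k(R+1)(R+2).$$

(b) Let $\theta<\theta^*$. Choose $i\ne j$ such that neither $(i,j)$ nor $(j,i)$ lies in any $G_{\theta,l}$. Then
$$T_i=\mathcal K_i^*\cup\{F_{\theta,j}\}\quad\text{and}\quad T_j=\mathcal K_j^*\cup\{F_{\theta,i}\}$$
are oracles with actual diagnoses $i$ and $j$. For $\varphi\in\mathcal L_\theta$, the sentence $F_{\theta,j}\to\varphi$ is in $\mathcal L_\theta$. Hence
$$T_i\models\varphi\iff\mathcal K_i^*\models F_{\theta,j}\to\varphi\iff F_{\theta,i}\land F_{\theta,j}\models\varphi .$$
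The last condition is symmetric in $i$ and $j$. So the two oracles give the same answers to all questions of cost at most $\theta$, and both diagnoses survive.

(c) This is immediate from the algorithm and the construction of the core. ∎

If diagnosis probabilities $p$ are given, likely diagnoses can be found faster.

**Corollary 1.** *Under (A1) and uniform costs, there is a strategy that uses only the reasoner calls of Phase 1 and asks $O(k\log^2(2/p(\mathcal D_i)))$ questions when the actual diagnosis is $i$.*

*Proof.* In stage $a=1,2,\dots$, run Algorithm 1 on the $\min\{d,2^{2^a}\}$ most probable diagnoses. Then ask $\mathcal K_j^*$, where $j$ is the returned index. By (1), a positive answer eliminates all other leading diagnoses, and we stop.

No round empties $W$, since $j_0$ stays in step 3 and $i_t$ stays in step 4. The count in Theorem 2 holds for arbitrary answers, so stage $a$ asks $O(k4^a)$ questions. The first stage that includes $i$ returns $i$, and the rank of $i$ is at most $1/p(\mathcal D_i)$. Summing the geometric series gives the bound. ∎

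A bisection question need not be a query for the *updated* instance, because one of its answers may eliminate nothing immediately. The session loop of RSS requires this property at every step. It can be secured at the price of a factor $k$.

**Proposition 2.** *Under (A1) and (A2), a session can be completed with polynomially many reasoner calls and $O(k^2\log^2 d)$ questions of cost at most $\theta^*$, each of which is a query for the current DPI and the current survivors.*

**Remark 1.** For $k=1$ and uniform costs, (1) gives $\Gamma_1(S)=[d]\setminus S$ for every $S$. Repeated halving then takes $\lceil\log d\rceil$ questions, which is optimal since answers are binary. Theorem 3 shows that a second negative test case raises the worst case to order $\log^2 d$. ∎

**Remark 2.** Our questions can be long, and this is unavoidable in a short session. In Example 1, answer each question as $\mathcal K_j^*$ would, for a variable $x_j$ that no question has mentioned so far. By symmetry all such $j$ survive. So the questions must together mention at least $d-1$ variables. ∎

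## 4. Worst-Case Evaluation

We compare Algorithm 1 first with strategies in the search space of RSS, and then with arbitrary strategies. All instances in this section are propositional and have uniform costs.

### 4.1 Comparison with Queries That Have Empty $\mathbf D^0$

**Proposition 3.** *For $d=2^t-1$ with $t\ge4$, there is a DPI with $d$ minimal diagnoses and $k=2$ on which Algorithm 1 asks fewer than $4t^2$ questions. On this DPI, every deterministic strategy that asks only queries with empty $\mathbf D^0$, relative to the current DPI and survivors, needs at least $(d-1)/2$ questions for some oracle.*

*Proof.* Index variables $x_j$ by the nonzero vectors of $\mathbb F_2^t$. Let $\mathcal K$ consist of these variables, and let $P=\emptyset$ and $N=\{y,\neg y\}$. For $i\ne j$, let $\mathcal B$ contain $x_i\land x_j\to y$ if $\langle i,j\rangle=1$, and $x_i\land x_j\to\neg y$ otherwise.

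The minimal diagnoses are the sets $\mathcal K\setminus\{x_j\}$. Moreover, $\mathcal K_i^*\cup\mathcal K_j^*$ entails exactly one of $y$ and $\neg y$, as determined by $\langle i,j\rangle$. Theorem 2 with $R=t-3$ gives the upper bound.

For the lower bound, answer negatively as long as the set $W$ of survivors has more than $2^{t-1}+1$ elements. Suppose the next query $Q$ has the q-partition $\langle S,W\setminus S,\emptyset\rangle$, and let $i\in W\setminus S$. Then $\mathcal K_i^*\cup Q$ entails a current negative test case.

If this test case is an earlier query $Q'$, then $i$ was in $\mathbf D^-(Q')$ when $Q'$ was asked, because $i$ survived and $\mathbf D^0(Q')$ was empty. So $\mathcal K_i^*\cup Q$ also entails a test case older than $Q'$. Repeating this, we find that it entails $y$ or $\neg y$. Since $\mathcal K_j^*\models Q$ for all $j\in S$, the value $\langle i,j\rangle$ is constant over $j\in S$.

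Suppose $|S|\ge2$. The differences of elements of $S$ span a subspace $V$ of dimension $a\ge1$. We have just shown that $\emptyset\ne W\setminus S\subseteq V^\perp\setminus\{0\}$. Hence $a\le t-1$ and
$$|W|\le2^a+2^{t-a}-1\le2^{t-1}+1,$$
a contradiction. Each answer therefore eliminates exactly one diagnosis. After $2^{t-1}-2$ questions the session is still incomplete. ∎

At each of these $2^{t-1}-2$ steps, every q-partition with empty $\mathbf D^0$ belongs to a query $\{x_j\}\subseteq\mathcal K$. The gap thus arises at steps where the conjecture of RSS is true.

### 4.2 Comparison with Arbitrary Strategies

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Whenever $2\le k\le d^{1/1000}$, there is a propositional DPI with at most $k$ negative test cases and at most $d$ minimal diagnoses, all of them leading, on which every deterministic strategy needs at least $c\,k\log^2 d$ questions for some oracle.*

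So in this range the worst-case length of an optimal deterministic session is $\Theta(k\log^2 d)$, and Algorithm 1 attains this order. For each fixed $k\ge2$, so does the strategy of Prop. 2.

The proof is in Appendix A. The diagnoses form about $k\log d$ groups, one for each column of a pair of matrices. A diagnosis asserts that the matrices agree in its own column, and it gives a certificate of disagreement for every other column. An adversary ensures that most groups survive a small multiple of $k\log^2 d$ questions. The difficulty is that a certificate has about $k\log d$ bits, while only $d$ diagnoses are available. We show that a small, fixed sample of certificates suffices against every sequence of questions.

## 5. Related Work

One-step query selection goes back to de Kleer and Williams (1987) and was applied to ontology debugging by Shchekotykhin et al. (2012). Our framework and Problem 1 are due to RSS; see also the journal treatment by Rodler (2023). Rodler and Eichholzer (2019) optimize single-axiom queries in polynomial time, again one step at a time and with empty $\mathbf D^0$. We know of no earlier general bound on session length that is polylogarithmic in $d$ for a fixed number $k\ge2$ of negative test cases.

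The principle behind Algorithm 1 is to spend logarithmically many answers on naming a vertex of high degree. It comes from the communication protocols of Aho, Ullman and Yannakakis (1983) and Yannakakis (1991). For $k=2$, the instances of Lemma 1 below correspond to the clique versus independent set problem. Göös, Pitassi and Watson (2018) proved a nearly quadratic lower bound in $\log d$ for that problem, and Pabbaraju (2026) obtained the optimal $\Omega(\log^2 d)$. We claim no novelty for that order when $k$ is constant.

Theorem 3 adds the factor $k$, against questions that test all $k$ coordinates at once. Simulating such a question in the $k$-party model (see Draisma, Kushilevitz & Weinreb, 2011) can take $k$ bits, so communication lower bounds do not transfer without loss.

The proof of Theorem 3 is self-contained, but it adapts several known techniques:

- Lemma 3 is the thickness argument of Raz and McKenzie (1999), in the style of the equality simulation of Loff and Mukhopadhyay (2019).
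- Hiding a certificate in a pair of shares follows the cheat-sheet method (Aaronson, Ben-David & Kothari, 2016; Anshu et al., 2016).
- Lemma 2 uses small-bias spaces (Naor & Naor, 1993) and a variant of hitting sets for rectangles (Linial et al., 1997).
- The second-moment estimate in Lemma 4 follows the leftover hash lemma (Impagliazzo, Levin & Luby, 1989).

## 6. Conclusions

Under (A1) and (A2), a table of pairwise entailment checks determines an optimal next query without any conjecture. The same table supports a complete session of $O(k\log^2 d)$ questions at the least possible maximal sentence cost. For $2\le k\le d^{1/1000}$, no deterministic strategy has a better worst-case order. Reaching this order requires questions outside the search space of RSS.

Our results do not cover logics without Boolean closure or additive cost measures. We have also not determined the optimal order for larger $k$, for randomized strategies, or as a function of $k$ in Prop. 2.

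## Appendix A: Proofs

### Proof of Proposition 2

Recompute the survivors with the reasoner after each answer. A round starts with the set $W$ of all survivors and chooses $\delta$, $l$ and a core as in Algorithm 1. It ends as soon as at least $\delta/2$ members of $W$ have been eliminated. Until then, every vertex of the core has more than $\delta/2$ surviving neighbors. Since $\delta\ge w/(8k)$, there are $O(k\log d)$ rounds.

For a set $J$ of left vertices of the core, let $H(J)=\{H_{l,i}:i\in J\}$. By (2), $H(J)$ is a query for the current instance if $J$ contains a survivor and all of $J$ is adjacent to one surviving right vertex. We ask only such questions.

First let $J$ consist of $\delta$ neighbors of one right vertex. A positive answer ends the round. Otherwise we put $I=J$ and maintain the following invariant: $H(I)$, together with the positive test cases, entails a negative test case. After a negative answer to a later question $H(J)$ we set $I:=J$. After a positive answer we set $I:=I\setminus J$. Both updates preserve the invariant.

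The set $I$ is never empty, because the actual diagnosis survives. If $|I|=1$, then all neighbors of its element are eliminated, and the round is over.

Suppose $|I|\ge2$. By averaging, some surviving right vertex $j$ is adjacent to at least $|I|\delta/(2w)\ge|I|/(16k)$ members of $I$. Let $J$ consist of $b=\lceil|I|/(16k)\rceil$ of them. If none of these survives, add one surviving neighbor of $j$. For $|I|\ge3$ we have $b+1\le|I|-b$, so either answer reduces $|I|$ by at least $b$. After $O(k\log d)$ questions we have $|I|\le2$.

If $|I|=2$ and $I$ contains a survivor $i$, we use $J=\{i\}$ instead, and either answer leaves $|I|=1$. If $|I|=2$ and $I$ contains no survivor, the general rule leads either to $|I|=1$ or to the previous case, because a survivor in $\mathbf D^-(H(J))$ also survives a negative answer. So each round asks $O(k\log d)$ questions. ∎

### Proof of Theorem 3

#### From Boxes to Instances

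Let $X_1,\dots,X_k$ be disjoint finite sets, whose elements we call *worlds*. A *box* is a product $B_1\times\dots\times B_k$ with *sides* $B_l\subseteq X_l$. Identify the worlds with distinct truth assignments, so that every question is true or false at each world. Given a sequence of answers, call a world *admissible* if it satisfies all positively answered questions.

**Lemma 1.** *For any family of at least two pairwise disjoint nonempty boxes, there is a propositional DPI with $k$ negative test cases whose minimal diagnoses correspond to the boxes. A box survives if and only if each of its sides contains an admissible world, and each negatively answered question is false at an admissible world in one of its sides.*

*Proof.* Let the models of $\mathcal B$ be all the worlds, let $P=\emptyset$, and let $n_l$ be false exactly on $X_l$. For each box, let $\mathcal K$ contain an axiom whose models are the worlds in its sides.

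Together with $\mathcal B$, a single axiom entails no $n_l$, because its sides are nonempty. Any two axioms entail some $n_l$, because two disjoint boxes have disjoint sides in some coordinate. So the minimal diagnoses are the complements of single axioms. The survival criterion restates the definition of a diagnosis. ∎

It now suffices to construct boxes, and an adversary that leaves two of them surviving. By Sec. 2.2, its answers are then those of an oracle.

#### The Construction

Fix positive integers $r$ and $L$, and put
$$M=2^L,\qquad s=rL,\qquad q=\lfloor rL^2/300\rfloor,\qquad\text{where}\quad 200\,r^2L\le M^{1/10}. \tag{3}$$
Let $E=[r]\times[s]$ be a grid of *cells* with $r$ rows and $s$ columns. Define
$$\Sigma=[M]^{20},\qquad\Omega=\bigl([M]\times\{0,1\}^L\bigr)^r .$$
Elements of $\Sigma$ are *shares* and elements of $\Omega$ are *patterns*. Each of the $r$ factors of $\Omega$ has size $M^2$. A subset of $\Omega$ is *simple* if it is a product of subsets of these factors, with at most $q$ such products removed. The *density* of a subset is its size divided by the size of the ambient set.

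**Lemma 2.** *The following objects exist.*

*(a) A list $\mathcal H$ of $M^4$ maps $h:E\times[M]\to\{0,1\}$ such that, for every nonempty $J\subseteq E\times[M]$,*
$$\Bigl|\mathbb E_{h\in\mathcal H}(-1)^{\sum_{p\in J}h(p)}\Bigr|\le 1/M .$$

*(b) A set $\Omega^*\subseteq\Omega$ of size at most $M^4$ that meets every simple set of density at least $1/M$. For $r=1$ we take $\Omega^*=\Omega$.*

*(c) A map $\lambda:\Sigma\times\Sigma\to\mathcal H\times\Omega^*$ that is onto when restricted to any $Y\times Y'$ with $|Y|,|Y'|\ge M^{10}$.*

*Proof.* Choose the entries of each object independently and uniformly at random.

In (a), Hoeffding's inequality and a union bound give failure probability at most $2^{|E|M}\cdot2e^{-M^2/2}$.

In (b), there are at most $2^{(q+1)rM^2}\le2^{M^3}$ simple sets. Each one of density at least $1/M$ is missed with probability at most $e^{-M^3}$.

In (c), it suffices to consider sets of size exactly $M^{10}$. There are at most $M^8$ values, so the failure probability is at most $M^{40M^{10}}M^8e^{-M^{12}}$.

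By (3), each failure probability is below 1. ∎

Suppose $a,b\in[M]^E$ differ at each of $f$ given cells. Expanding the product of the terms $\frac12\bigl(1-(-1)^{h(e,a_e)+h(e,b_e)}\bigr)$ and applying (a) gives
$$\Pr_{h\in\mathcal H}\bigl[h(e,a_e)\ne h(e,b_e)\text{ at all these cells}\bigr]\ge2^{-f}-1/M. \tag{4}$$

A *point* is a tuple $(a,b,z,z')$ with $a,b\in[M]^E$ and $z,z'\in\Sigma^s$. We regard it as having $2r+2$ coordinates: the rows of $a$, the rows of $b$, and $z$ and $z'$. Each coordinate ranges over its own set of worlds. For a column $i\in[s]$, let
$$E_i=\{(\rho,j)\in E: j\ne i,\ \rho\equiv i+j \pmod r\}.$$
Thus $E_i$ has one cell in each column other than $i$, and at most $L$ cells in each row. Each cell lies in at most $L$ of the sets $E_i$.

Given $i$, we read the $\rho$-th component of a pattern $\omega$ as a value $v_\rho\in[M]$ and one bit $\omega_e$ for each cell $e\in E_i$ in row $\rho$. One bit of the whole pattern is left unused. Let $C(i,h,\omega)$ be the set of pairs $(a,b)$ such that
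$$a_{\rho,i}=b_{\rho,i}=v_\rho\quad(\rho\in[r]),\qquad h(e,a_e)=\omega_e,\quad h(e,b_e)=1-\omega_e\quad(e\in E_i).$$
This is a box in the first $2r$ coordinates. Its two sides for row $\rho$ depend on $\omega$ only through the $\rho$-th component.

For $i\in[s]$ and $x,x'\in\Sigma$, define the *candidate*
$$C\bigl(i,\lambda(x,x')\bigr)\times\{z:z_i=x\}\times\{z':z'_i=x'\}.$$
Empty candidates are discarded. At most $sM^{40}\le M^{41}$ remain.

The candidates are pairwise disjoint. Two candidates with the same column differ in $x$ or in $x'$. For columns $i\ne j$, let $e$ be the cell of $E_i$ in column $j$. Candidates of column $i$ require $a_e\ne b_e$, and those of column $j$ require $a_e=b_e$.

#### The Adversary

A *line* in $[M]^I$ is obtained by fixing all entries but one. A nonempty set $A\subseteq[M]^I$ is *thick* if every line that meets it contains at least $M^{1/2}$ of its points. We write $A_{-e}$ for the projection of $A$ that omits entry $e$. Projections of thick sets are thick.

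**Lemma 3.** *Let $I$ be a set of $\nu$ cells, where $L\le\nu\le M^{1/10}/8$. In each of $q$ steps, an opponent adaptively presents two functions $\chi,\chi':[M]^I\to\{0,1\}$, and the adversary announces a value for each. The adversary can ensure that, at the end, there are a set $\Delta\subseteq I$, a thick set $A\subseteq[M]^{I\setminus\Delta}$, and two extensions $\alpha(u),\beta(u)\in[M]^I$ of each $u\in A$, such that:*

*(i) every $\alpha(u)$ gives the announced values of all $\chi$, and every $\beta(u)$ those of all $\chi'$;*

*(ii) $\alpha(u)_e\ne\beta(u')_e$ for all $u,u'\in A$ and $e\in\Delta$;*

*(iii) $|\Delta|\le12q/L$, and $A$ has density at least $2^{-3q}$.*

*Proof.* We first describe how to *split* a cell $e\notin\Delta$ when $A$ is thick. Choose $U\subseteq[M]$ such that every line in direction $e$ that meets $A$ contains a point of $A$ with $e$-entry in $U$ and one with $e$-entry outside $U$. Such a set exists, because a random $U$ fails with probability at most $M^\nu\,2^{1-\sqrt M}<1$.

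Now add $e$ to $\Delta$ and replace $A$ by $A_{-e}$. For $v\in A_{-e}$, let the new $\alpha(v)$ be the old $\alpha$ of a point above $v$ with $e$-entry in $U$. Let the new $\beta(v)$ be the old $\beta$ of a point above $v$ with $e$-entry outside $U$. Splitting preserves thickness, (i) and (ii).

Start with $\Delta=\emptyset$ and $A=[M]^I$. Between steps, the adversary also maintains
$$|A|\ge M^{3/4}|A_{-e}|\qquad\text{for all }e\notin\Delta. \tag{5}$$
In each step it does three things.

First, it announces the most frequent value of $(\chi(\alpha(u)),\chi'(\beta(u)))$ and keeps only the points $u$ with this value. At least a quarter of $A$ remains.

Second, it repeatedly empties any line that still meets the set in fewer than $M^{1/2}$ points. By (5), this removes at most a fraction $\nu M^{-1/4}\le1/8$ of the set held at the start of the step. The result is thick, and the density has dropped by a factor of at most 8.

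Third, it splits cells violating (5), one at a time, until none is left. Each such split multiplies the density by more than $M^{1/4}$.

The final density is therefore at least $2^{-3q}M^{|\Delta|/4}$. As it is at most 1, (iii) follows. ∎

Apply Lemma 3 with $I=E$. For a question $Q$, let $\chi(a)=1$ if all rows of $a$ satisfy $Q$, and let $\chi'(b)=1$ if all rows of $b$ do.

The adversary also keeps sets $Z,Z'\subseteq\Sigma^s$ for the last two coordinates, both initially full. It divides each according to the truth value of $Q$ and retains the larger part. It answers positively exactly when both announced values are 1 and $Q$ is true on both retained parts. After $q$ questions, $Z$ and $Z'$ have density at least $2^{-q}$.

#### Two Candidates Survive

Call a column $i$ *bad* if one of the following holds. In each case we bound the number of such columns.

1. The column contains a cell of $\Delta$. There are at most $12q/L$ of these.
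2. $|E_i\cap\Delta|>L/10$. Since $\sum_i|E_i\cap\Delta|\le L|\Delta|$, there are at most $120q/L$ of these.
3. The projection of $A$ onto the column has density below $M^{-1/2}$. The density of $A$ is at most the product of the densities of its column projections, so there are at most $6q/L$ of these.
4. $Z$ or $Z'$ takes fewer than $M^{10}$ values in position $i$. By the same product bound, there are at most $q/(5L)$ of these.

The total is at most $139q/L<s/2$. So at least two columns are *good*, that is, not bad.

Fix a good column $i$. Call a pattern $\omega$ *viable for $h$* if both of the following hold.

- Each side of $C(i,h,\omega)$ contains an admissible world.
- For each question at which $\chi$ or $\chi'$ was announced to be 0, some side of $C(i,h,\omega)$ contains an admissible world falsifying that question.

The first condition defines a product set in $\Omega$. For any one question, the patterns violating the second condition also form a product set. Hence *the patterns viable for $h$ form a simple set*. By Lemma 3(i), $\omega$ is viable whenever $C(i,h,\omega)$ contains a pair $(\alpha(u),\beta(u'))$.

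**Lemma 4.** *For some $h\in\mathcal H$, the patterns viable for $h$ have density at least $1/M$.*

*Proof.* Let $f=|E_i\cap\Delta|$, so that $2^f\le M^{1/10}$. Fix $V\in[M]^r$ in the projection of $A$ onto column $i$. Let $A_V$ be the set of points of $A$ whose column $i$ equals $V$. For $u\in A_V$, define
$$\sigma(u,h)=\bigl(h(e,\alpha(u)_e)\bigr)_{e\in E_i\cap\Delta},\qquad \pi(u,h)=\bigl(h(e,u_e)\bigr)_{e\in E_i\setminus\Delta}.$$
Define $\sigma'$ like $\sigma$, with $\beta$ in place of $\alpha$. Let $u\in A_V$, $h\in\mathcal H$ and $\pi_0\in\{0,1\}^{E_i\setminus\Delta}$ be uniform and independent.

*Step 1. The triples $(h,\sigma,\pi)$ and $(h,\sigma,\pi_0)$ are within total variation distance $\eta=M^{-1/10}/8$.*

Fix $e\in E_i\setminus\Delta$ and condition on all entries of $u$ except $x=u_e$. Since $A$ is thick and $e$ is outside column $i$, the value $x$ is uniform on at least $M^{1/2}$ values. Write $\sigma(x,h)$ for the resulting value of $\sigma$. For $y\in\{0,1\}^f$, put
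$$\gamma(h,y)=\mathbb E_x\bigl[\mathbf 1[\sigma(x,h)=y]\,(-1)^{h(e,x)}\bigr].$$
With $x'$ an independent copy of $x$,
$$\mathbb E_h\sum_y\gamma(h,y)^2=\mathbb E_{x,x'}\,\mathbb E_h\bigl[\mathbf 1[\sigma(x,h)=\sigma(x',h)]\,(-1)^{h(e,x)+h(e,x')}\bigr].$$
For fixed $x$ and $x'$, the indicator is an average of $2^f$ terms $(-1)^{\sum_{p\in J}h(p)}$, where each $J$ involves only cells of $\Delta$. If $x\ne x'$, multiplying by $(-1)^{h(e,x)+h(e,x')}$ makes every one of these parities nontrivial, because $e\notin\Delta$. Lemma 2(a) then bounds the inner expectation by $1/M$. Since $\Pr[x=x']\le M^{-1/2}$, the right-hand side is at most $2M^{-1/2}$.

By Cauchy–Schwarz, replacing $h(e,x)$ with an independent fair bit changes the distribution of $(h,\sigma,h(e,x))$ by
$$\tfrac12\,\mathbb E_h\sum_y|\gamma(h,y)|\le\tfrac12\bigl(2^f\cdot2M^{-1/2}\bigr)^{1/2}\le M^{-1/5}.$$
All other bits of $\pi$ are determined by $h$ and the entries on which we conditioned. We may therefore replace the bits of $\pi$ one at a time. The total change is at most $|E|M^{-1/5}\le\eta$. The same argument applies to $\sigma'$.

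*Step 2. Many patterns are viable.*

Let $u'$ be an independent copy of $u$, and let a bar denote bitwise complement. By Lemma 3(ii) and (4), the event $\sigma'(u',h)=\overline{\sigma(u,h)}$ has probability at least $2^{-f}-1/M$.

By Step 1, except with probability $\eta$, the triple $(h,\sigma(u,h),\pi_0)$ lies in the support of $(h,\sigma,\pi)$. Likewise, except with probability $\eta$, the triple $(h,\sigma'(u',h),\overline{\pi_0})$ lies in the support of $(h,\sigma',\pi)$. All three events hold together with probability at least
$$2^{-f}-1/M-2\eta\ge2^{-f-1}.$$

In that case put $y=\sigma(u,h)$. There are $\tilde u,\tilde u'\in A_V$ such that $\alpha(\tilde u)$ has the hash bits $(y,\pi_0)$ on $E_i$, and $\beta(\tilde u')$ has the complementary bits. Both have $V$ in column $i$. So the pattern $(V,y,\pi_0)$ is viable for $h$, with either value of the unused bit.

The possible $V$ have density at least $M^{-1/2}$. For each of them, at least a fraction $2^{-f-1}$ of the pairs $(h,\pi_0)$ become viable with one of the $2^f$ strings $y$. Averaged over $h$, the density of viable patterns is therefore at least
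$$M^{-1/2}\,2^{-2f-1}\ge\tfrac12M^{-7/10}\ge1/M.\qquad∎$$

Take $h$ from Lemma 4. By Lemma 2(b), some $\omega\in\Omega^*$ is viable for $h$. Since column $i$ is good, Lemma 2(c) gives $z\in Z$ and $z'\in Z'$ with $\lambda(z_i,z'_i)=(h,\omega)$.

Consider the candidate indexed by $(i,z_i,z'_i)$. Its last two sides contain the admissible worlds $z$ and $z'$. Every negatively answered question not covered by viability is false at $z$ or at $z'$. By Lemma 1, this candidate survives.

Each good column thus has a surviving candidate. So $q$ questions do not complete the session on this instance, which has $2r+2$ negative test cases.

#### The Case of Two Coordinates

For $r=1$ we can merge coordinates so that only two remain, namely $(a,z)$ and $(b,z')$. The candidates are still pairwise disjoint boxes. Regard each share as 20 further cells of its column, and apply Lemma 3 to these $21L$ cells. Let $\chi$ and $\chi'$ be the truth values of the question at the two worlds. Answer positively exactly when both announced values are 1.

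As in cases 1 and 3 above, all but at most $18q/L$ columns avoid $\Delta$ and have a projection of density at least $M^{-1/2}$. There are at least two such columns. Fix one of them, $i$, and split all cells of $E_i$ that are not yet in $\Delta$. This does not change the projection onto column $i$.

For some value $v$ of the cell $(1,i)$, the set $Y_0$ of shares $x$ with $(v,x)$ in this projection has size at least $M^{19}$. For each $x\in Y_0$, choose a point $u_x\in A$ above $(v,x)$.

By (4) with $f=L-1$, some $h$ separates $\alpha(u_x)$ from $\beta(u_{x'})$ at all cells of $E_i$ for at least a fraction $1/M$ of the pairs $(x,x')\in Y_0^2$. There are at most $M$ bit strings on $E_i$. So for some string $y$, the sets
$$Y=\{x\in Y_0:\alpha(u_x)\text{ has hash bits }y\},\qquad Y'=\{x'\in Y_0:\beta(u_{x'})\text{ has hash bits }\bar y\}$$
satisfy $|Y||Y'|\ge|Y_0|^2/M^2$. Each of them therefore has size at least $|Y_0|/M^2\ge M^{10}$.

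Let $\omega\in\Omega=\Omega^*$ be a pattern with value $v$ and bits $y$. By Lemma 2(c), there are $x\in Y$ and $x'\in Y'$ with $\lambda(x,x')=(h,\omega)$. The candidate indexed by $(i,x,x')$ contains $(\alpha(u_x),\beta(u_{x'}))$, so it survives by Lemmas 1 and 3(i). Again two candidates survive $q$ questions.

#### Choice of Parameters

Given $2\le k\le d^{1/1000}$, put
$$L=\lfloor(\log d)/41\rfloor,\qquad r=\max\{1,\lfloor k/2\rfloor-1\}\ge k/5 .$$
Use the two-coordinate construction if $k\le3$, and the general one otherwise. The instance has at most $k$ negative test cases and at most $M^{41}\le d$ minimal diagnoses.

We have $r^2\le d^{1/500}$ and $M^{1/10}\ge\frac12d^{1/410}$. Hence (3) holds once $d$ exceeds an absolute constant, and more than $q=\Omega(k\log^2 d)$ questions are needed. For the finitely many remaining pairs $(k,d)$, take any instance with two minimal diagnoses. It needs one question, which suffices after decreasing $c$. ∎
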